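# A Sharp Speed Limit for Samplers with Uniform Unit Velocity on Polynomial-Tailed Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how quickly a Markov process can converge to a target $\pi$ on $\mathbf R^d$ if, like the Bouncy Particle sampler, it moves continuously with a velocity which in stationarity is uniform on the unit sphere and independent of position. Suppose $\pi(|x|>t)$ is regularly varying with index $-r<0$. We prove that for every such ergodic process, from almost every start, the total variation distance at time $t$ is asymptotically at least $K(d,r)\,\pi(|x|>t)$, for an explicit constant $K(d,r)$. For a class of targets including all multivariate t-distributions, this constant is attained by a process which bends like a light ray in the tails. When $d=1$, that process is a Bouncy Particle sampler. On spherical t-distributions with $d\ge2$, the Bouncy Particle sampler with refresh rate $O(1/|x|)$ is strictly slower.

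## 1. Introduction.

Piecewise-deterministic Markov processes (PDMP), such as the Bouncy Particle sampler [4], give non-reversible Markov chain Monte Carlo algorithms in which a particle travels through $\mathbf R^d$ and changes direction at random times. On targets with polynomial tails, their convergence is typically polynomial [1]. For a one-dimensional t-distribution with $r$ degrees of freedom, the order is exactly $r$ [15, 18]. Roberts and Rosenthal [15] also obtained polynomial bounds for large $d$ and $r$, using the refresh rate $s/|x|$. For their lower bound, they observed that a particle of speed one has not had time to reach the tails, so its distance to stationarity is at least of order $\bar\pi(t):=\pi(|x|>t)$. Related lower bounds on orders of convergence appear in [6, 8, 14].

That observation uses nothing about the algorithm except its speed. It raises a question which does not seem to have been considered: what is the true limit for particles with this velocity distribution, and which dynamics achieve it?

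In this paper, we answer both parts of the question. We allow arbitrary dynamics and auxiliary variables, provided that in stationarity the velocity is uniform on the unit sphere and independent of the position. If $\bar\pi$ is regularly varying with index $-r<0$, then every such ergodic process, from almost every start, has total variation distance asymptotically at least $K(d,r)\,\bar\pi(t)$, with $K(d,r)$ given by (2) below (Theorem 3). Under a smoothness condition on the tails, which holds for t-distributions with any location and scale matrix, we construct a PDMP which attains this constant (Theorem 6).

The optimal motion is *refraction*. A uniform velocity distribution leaves only a few particles moving radially at nearly full speed, and it is best to assign those velocities to the longest excursions. Light rays in a medium of radially varying refractive index do precisely this. Indeed, where the density of $|x|$ is log-convex in the tails, refraction minimises the stationary hitting time of a ball *stochastically*, with no asymptotics (Theorem 5).

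In one dimension, our optimal process is a Bouncy Particle sampler with a suitable refresh rate. On spherical t-distributions with $d\ge2$, the refresh rate $s/|x|$ of [15] misses the optimal constant for every $s$. Moreover, for fixed $r$ and large $d$, every locally bounded refresh rate loses a factor at least of order $d$ in the time needed to reach high accuracy (Theorem 10). Throughout, time means distance travelled, not computational cost. Samplers with unbounded speed, such as that of [13], are outside our class and can converge exponentially.

The refracting flow is not new: it is the isokinetic dynamics used in microcanonical Monte Carlo [16, 19]. Dividing a gradient between a flow and bounces is as in [17], and cosine-law bounces are as in [12]. Our lower bound is similar in spirit to Brenier's optimality argument for generalised fluid flows [5]. To our knowledge, the constant $K(d,r)$ and the optimality of refraction are new.

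The rest of the paper is arranged as follows. Section 2 defines our class of samplers. Section 3 bounds their hitting times and relates these to convergence, and Section 4 deduces the speed limit. Section 5 studies refraction, and Section 6 uses it to attain the limit. Section 7 treats the Bouncy Particle sampler. Finally, Section 8 evaluates two integrals used earlier.

## 2. Unit-Speed Samplers.

Let $\Psi$ be the uniform distribution on the unit sphere of $\mathbf R^d$. A *unit-speed sampler* for $\pi$ is a measurable time-homogeneous Markov process $Z_t=(X_t,V_t,Y_t)$ on a standard Borel space, such that:

- $|V_t|=1$ and $X_t=X_0+\int_0^tV_u\,du$;
- it has a stationary distribution $\mu$ under which $(X,V)\sim\pi\times\Psi$.

The auxiliary variable $Y$ is arbitrary and may be absent. Write $P^t$ for the transition probabilities. As in [15], $\|\cdot\|_{TV}$ is the supremum over test functions bounded by 1, i.e. twice the supremum over sets. The sampler is *ergodic* if $\|P^t(z,\cdot)-\mu\|_{TV}\to0$ for $\mu$-almost every $z$.

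Let $C=(x\cdot v)/|x|$ be the radial velocity. Under $\mu$ it is independent of $X$. For $d\ge2$, its density is proportional to $(1-c^2)^{(d-3)/2}$ [15, Lemma 10]. Hence

$$\gamma:=\mathbf E_\Psi|C|=\frac{\Gamma(\frac d2)}{\Gamma(\frac12)\Gamma(\frac{d+1}2)},\qquad \mathbf E_\Psi[C;\,C>c]=\frac\gamma2\,(1-c^2)^{(d-1)/2}\quad(0\le c<1),\tag{1}$$

and both formulas also hold for $d=1$. For $r>0$, define

$$q=\frac{d-1}{2(r+1)},\qquad \ell=\frac{2\,\Gamma(\frac12)\,\Gamma(q+1)}{\Gamma(q+\frac12)},\qquad K=K(d,r)=\gamma\,\ell^{\,r+1}.\tag{2}$$

For example, $K(1,r)=2^{r+1}$ and $K(3,1)\approx4.93$. For fixed $r$, Stirling's formula shows that $K$ is of order $d^{r/2}$. We use standard facts about regular variation [3] freely.

## 3. Hitting Times and Convergence Rates.

Our bounds are all based on the quantity

$$G_a(t)\;=\;\mathbf P_\mu\big(|X_u|>a\ \text{ for all }u\in[0,t]\big).$$

Fix $0<a<m$ and a measurable reference speed $c:(a,m)\to(0,\infty)$. Let $\zeta_u=|C_u|/c(|X_u|)-1$ when $a<|X_u|<m$, and $\zeta_u=0$ otherwise. For a time interval $I$, let

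$$A(I)=\int_I\zeta_u^+\,du,\qquad B(I)=\int_I\zeta_u^-\,du,$$

which measure motion faster and slower than the reference speed. Also let $H(c)=\mathbf E_\Psi(|C|/c-1)^+$. Then we have:

**Proposition 1.** *Suppose $t:=2\int_a^md\rho/c(\rho)<\infty$. Then every unit-speed sampler satisfies*

$$G_a(t)\;\ge\;\bar\pi(m)-\mathbf E_\pi\big[H(c(|X|));\ a<|X|<m\big].\tag{3}$$

*Furthermore, for any $\delta>0$, we may add to the right side the term*

$$\Xi:=\delta^{-1}\,\mathbf E_\mu\big[\min\{A([0,\delta]),B([0,\delta])\};\ |X_0|>a+\delta\big].$$

**Proof.** Assume the expectation in (3) is finite, since otherwise there is nothing to prove. Let

$$W(I)=\int_I\mathbf 1_{|X_u|\ge m}\,du-A(I).$$

Fix $N>t$, and let $I$ be a component of $\{u\in[0,N]:|X_u|>a\}$, of length $L$. There are three cases.

If $I$ contains $0$ or $N$, then $W(I)\le L-A(I)$. If not, and $|X_u|<m$ throughout $I$, then $W(I)=-A(I)$. Otherwise, $|X_u|$ crosses every level in $(a,m)$ at least twice during $I$. Its derivative is $C_u$, so

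$$W(I)+B(I)\;=\;L-\int_I\frac{|C_u|}{c(|X_u|)}\,\mathbf 1_{|X_u|<m}\,du\;\le\;L-t.$$

Hence

$$W(I)+\min\{A(I),B(I)\}\;\le\;(L-t)^+,\tag{4}$$

except that $t$ must be added on the right for at most two components.

Now sum over $I$. The right sides of (4) add up to the Lebesgue measure of those $u\le N-t$ for which $|X|>a$ throughout $[u,u+t]$. This has expectation at most $N\,G_a(t)$. The sum of the $W(I)$ has expectation at least $N$ times the right side of (3).

Each window $[k\delta,(k+1)\delta]\subseteq[0,N]$ with $|X_{k\delta}|>a+\delta$ lies in a single component, and $\min\{A,B\}$ is superadditive. So the minima in (4) have total expectation at least $\lfloor N/\delta\rfloor\,\delta\,\Xi$. Divide by $N$ and let $N\to\infty$. ∎

To pass from hitting times to total variation distance, we use regeneration. Suppose that $\mu(S)>0$, and that for some integer $h$, some $\epsilon>0$, and some probability measure $\nu$,

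$$P^h(z,\cdot)\;\ge\;\epsilon\,\nu(\cdot),\qquad z\in S.\tag{5}$$

Split the skeleton chain $\{Z_{nh}\}$ as usual [11, Chapter 5]. That is, after each visit to $S$, with probability $\epsilon$ the next step is a *regeneration*, drawn from $\nu$. Let $T\ge1$ be the first regeneration step, and let $Q=P^h-\epsilon\mathbf 1_S\,\nu$.

From $z$, a regeneration occurs at step $k$ with probability $\theta_z(k)=\epsilon P^{(k-1)h}(z,S)$. From $\mu$, this probability is $\theta=\epsilon\mu(S)$. Decomposing according to the last regeneration gives

$$\mu-P^{nh}(z,\cdot)\;=\;\mu Q^n-Q^n(z,\cdot)+\sum_{k=1}^n\big(\theta-\theta_z(k)\big)\,\nu Q^{n-k}.\tag{6}$$

If $\mathbf P_\mu(T<\infty)=1$, the same decomposition gives

$$\mu\;=\;\theta\sum_{j\ge0}\nu Q^j.\tag{7}$$

**Lemma 2.** *Suppose $\bar\pi$ is regularly varying with index $-r<0$. Then for any ergodic unit-speed sampler, for $\mu$-almost every $z$ and all $\eta>0$,*

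$$\|\mathbf P_z(X_t\in\cdot)-\pi\|_{TV}\;\ge\;2\,G_{\eta t}(t)-o(\bar\pi(t)).$$

**Proof.** After deleting a null set, the unit-time skeleton is $\mu$-irreducible. So by [11, Theorem 5.2.2], (5) holds for some $S\subseteq\{|x|\le R_0\}$. Then $\nu$ is concentrated on $\{|x|\le R_0+h\}$. Ergodicity gives $\theta_z(k)\to\theta$ for almost every $z$, and also gives (7).

Let $M^*=\max_{j<T}|X_{jh}|$. Starting from $\nu$, if $M^*>a>2(R_0+h)$, then at least $a/2h$ of the steps $j<T$ have $|X_{jh}|>a/2$. Hence by (7),

$$\mathbf P_\nu(M^*>a)\;\le\;\frac{2h\,\bar\pi(a/2)}{\theta a}.$$

So $(M^*)^{r+1/2}$ has finite expectation starting from $\nu$. By the Markov property, it does so starting from each $\nu Q^j$, and then by (7) from $\mu$-almost every $z$. For such $z$, we have $\mathbf P_z(M^*>a)=o(\bar\pi(a))$.

Now let $n=\lfloor t/h\rfloor$ and $a=\eta t-h$, and evaluate (6) on the set $\{|x|>a\}$. For large $t$, the first term is at least $G_{\eta t}(t)$, since a path which avoids $S$ does not regenerate. The second is at most $\mathbf P_z(M^*>a)$ in absolute value. For any $k_0$, the sum is at most

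$$k_0\,\mathbf P_\nu(M^*>a)+\theta^{-1}\,\bar\pi(a)\sup_{k>k_0}|\theta-\theta_z(k)|$$

in absolute value, so it is $o(\bar\pi(t))$. Finally, $\mathbf P_z(|X_t|>\eta t)\le\mathbf P_z(|X_{nh}|>a)$ and $\bar\pi(a)\sim\bar\pi(\eta t)$. Therefore

$$\bar\pi(\eta t)-\mathbf P_z(|X_t|>\eta t)\;\ge\;G_{\eta t}(t)-o(\bar\pi(t)).\qquad∎$$

## 4. The Speed Limit.

We can now prove the lower bound. It holds even for the position alone, and requires no symmetry or smoothness of $\pi$.

**Theorem 3.** *Suppose $\bar\pi$ is regularly varying with index $-r<0$. Then for any ergodic unit-speed sampler, and $\mu$-almost every $z$,*

$$\liminf_{t\to\infty}\frac{\|\mathbf P_z(X_t\in\cdot)-\pi\|_{TV}}{\bar\pi(t)}\;\ge\;K(d,r).$$

**Proof.** For $0\le y\le1$, let $c_*(y)=\sqrt{1-y^{1/q}}$ if $d\ge2$, and $c_*(y)=1$ if $d=1$. Lemma 11 below shows that

$$2\int_0^1\frac{dy}{c_*(y)}=\ell,\qquad\int_0^1H(c_*(y))\,ry^{-r-1}\,dy=1-\frac{\gamma\ell}2.\tag{8}$$

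For small $\kappa>0$, let $c_\kappa=\max(c_*,\kappa)$ and $\ell_\kappa=2\int_\kappa^1dy/c_\kappa(y)$. Apply Proposition 1 with $m=t/\ell_\kappa$, $a=\kappa m$, and $c(\rho)=c_\kappa(\rho/m)$.

By regular variation, the measures $\pi(|x|/m\in dy)/\bar\pi(m)$ converge weakly on $[\kappa,1]$ to $ry^{-r-1}dy$. The function $H(c_\kappa)$ is continuous and at most $H(c_*)$. Hence (8) gives

$$G_{\kappa m}(t)\;\ge\;\Big(\frac{\gamma\ell}2-o(1)\Big)\bar\pi(m)\;=\;\Big(\frac{\gamma\ell}2\,\ell_\kappa^{\,r}-o(1)\Big)\bar\pi(t).\tag{9}$$

Now apply Lemma 2 with $\eta=\kappa/\ell_\kappa$, and let $\kappa\to0$, so that $\ell_\kappa\to\ell$. ∎

## 5. Refraction.

We next identify the motion which gives equality in Proposition 1. Let $p_0$ be a positive integrable $C^2$ function on $[a,\infty)$ with $p_0'<0$. For $d\ge2$, define *radial refraction* by

$$\dot\rho=C,\qquad\dot C=\frac{1-C^2}{d-1}\,\frac{p_0'(\rho)}{p_0(\rho)}.\tag{10}$$

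This motion conserves $p_0(\rho)(1-C^2)^{(d-1)/2}$, which is Snell's law for a radially symmetric medium. So each orbit with $|C|<1$ is an *arch*, which rises to an apex $M$ and then falls. Along it, $|C|=c_M(\rho)$, where

$$c_M(\rho)=\Big[1-\big(p_0(M)/p_0(\rho)\big)^{2/(d-1)}\Big]^{1/2}.$$

The arch spends time $L_a(M)=2\int_a^Md\rho/c_M(\rho)$ above level $a$.

For $d=1$, radial refraction means that an outward particle turns round at rate $-p_0'/p_0$, while an inward particle never turns. The apex is then random, and $c_M\equiv1$.

**Lemma 4.** *Start radial refraction from the measure $p_0(\rho)\,d\rho\times\Psi$ on $\rho>a$. Then the mass which takes longer than $t$ to reach level $a$ is*

$$G_a^0(t)\;=\;\frac\gamma2\int_a^\infty\big(L_a(M)-t\big)^+\,|p_0'(M)|\,dM.$$

**Proof.** Let $d\ge2$. For fixed $\rho$ and each sign of $C$, change variables from $C$ to $M$. By (1), the initial measure becomes

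$$\frac\gamma2\,|p_0'(M)|\,dM\ \frac{d\rho}{c_M(\rho)},\qquad a<\rho<M.\tag{11}$$

Since $d\rho/c_M(\rho)$ is the element of time along the arch, the result follows.

If $d=1$, an outward particle at $\rho$ has apex density $|p_0'(M)|/p_0(\rho)$. Also $p_0(\rho)=\int_\rho^\infty|p_0'(M)|\,dM$, so inward particles may be assigned apexes with the same density. Hence (11) holds again. ∎

**Theorem 5.** *Suppose that under $\pi$, the density $p$ of $|x|$ is positive, $C^2$ and log-convex on $[a,\infty)$, where $a>0$. Take $p_0=p$. Then every unit-speed sampler satisfies*

$$G_a(t)\;\ge\;G_a^0(t)\qquad\text{for all }t>0,$$

*with equality if $(|X|,C)$ follows radial refraction while $|X|>a$.*

**Proof.** Integrability and log-convexity force $p'<0$. The equality statement is Lemma 4.

We claim that $L_a$ increases continuously from $0$ to $\infty$. This is clear for $d=1$. For $d\ge2$, let $\psi$ be the inverse of $\rho\mapsto\log(p(a)/p(\rho))$, which is increasing and convex. The claim then follows from

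$$L_a(\psi(y))=2\int_0^y\big(1-e^{-2\xi/(d-1)}\big)^{-1/2}\,\psi'(y-\xi)\,d\xi.$$

So we can choose $m$ with $L_a(m)=t$, and apply Proposition 1 with $c=c_m$. The right side of (3) does not depend on the sampler. By (11), it equals the integral of $W$ over complete arches, against $\frac\gamma2|p'(M)|\,dM$.

An arch with $M<m$ has $|C|\le c_m$ throughout, so $W=0$. An arch with $M>m$ has $|C|\ge c_m$ below level $m$, and crosses each such level exactly twice, so $W=L_a(M)-t$. In both cases $W=(L_a(M)-t)^+$, so the right side of (3) is $G_a^0(t)$. ∎

## 6. A Sampler Attaining the Limit.

Write $U_\rho=\nabla U\cdot x/|x|$ for the radial derivative of a function $U$. We now assume:

**(A)** $\pi(x)=\exp\{\varphi(|x|)-U(x)\}$, where $\varphi$ is $C^2$ and constant on $[0,4]$, and $\rho\varphi'(\rho)\to-(r+d)$ for some $r>0$. Also, $U$ is $C^1$ with bounded gradient, and

$$e(a):=2\int_a^\infty\sup_{|x|=\rho}|U_\rho(x)|\,d\rho\;<\;\infty\qquad(a>0).$$

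Every multivariate t-distribution satisfies (A): taking $\varphi=-(r+d)\log\rho$ for large $\rho$ gives $U_\rho=O(\rho^{-2})$.

Under (A), $U$ converges uniformly along rays. So after adding a constant to $\varphi$ and $U$, the density of $|x|$ is asymptotic to $p_0(\rho):=\rho^{d-1}e^{\varphi(\rho)}$. In particular, $\bar\pi$ is regularly varying with index $-r$.

Fix $b<b_1<r+1$ with $\min(b,2b-2)>r$. Then fix $R\ge6$ so large that

$$\rho\,p_0'(\rho)/p_0(\rho)\le-b_1\ \text{ for }\rho\ge R-1,\qquad e(R)\le\frac{b_1-b}{2b_1}.\tag{12}$$

Call $2C^+\Psi(dv)/\gamma$ and $2C^-\Psi(dv)/\gamma$ the outward and inward *cosine laws*. The *refracting sampler* evolves as follows.

**(i)** Between jumps, $\dot x=v$ and $\dot v=\varphi'(|x|)\,(x/|x|-Cv)/(d-1)$. If $d=1$, then instead $v$ is constant, and is reversed at rate $(-C\varphi'(|x|))^+$.

**(ii)** While $|x|<R$, the velocity is reflected in the hyperplane orthogonal to $\nabla U$ at rate $(v\cdot\nabla U)^+$. It is also refreshed from $\Psi$ at rate 1.

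**(iii)** While $|x|\ge R$, there are no refreshes. Let $\nabla_{\rm tan}U=\nabla U-U_\rho\,x/|x|$. The velocity is reflected in the hyperplane orthogonal to $\nabla_{\rm tan}U$ at rate $(v\cdot\nabla_{\rm tan}U)^+$. At rate $(CU_\rho)^+$ there is a *radial bounce*, which redraws $v$ from the cosine law with the opposite sign of $C$.

**(iv)** Whenever the particle crosses $|x|=R$ outwards, $v$ is redrawn from the outward cosine law.

Under (i), $(|x|,C)$ obeys (10), and the reflections in (iii) do not change $C$. So outside the ball, the process follows radial refraction between radial bounces. For a spherical t-distribution we may take $U$ constant in the tails, and then this sampler gives equality in Theorem 5 for all large $a$. Rule (iv) stops a particle from repeating the same long arch.

When $d\ge2$, we delete the states with $|x|\ge R$ and $C=1$. They form a null set which is almost surely never entered.

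**Theorem 6.** *Under (A), the refracting sampler is an ergodic unit-speed sampler with $\mu=\pi\times\Psi$, and for $\mu$-almost every $z$,*

$$\lim_{t\to\infty}\frac{\|P^t(z,\cdot)-\mu\|_{TV}}{\bar\pi(t)}\;=\;K(d,r).$$

*If $d=1$, it is a Bouncy Particle sampler with a position-dependent refresh rate.*

The proof requires three lemmas.

**Lemma 7.** *The refracting sampler does not explode, and $\mu$ is stationary.*

**Proof.** The jump rates in (i)–(iii) are bounded. After each use of (iv), the particle has conditional probability bounded below of staying outside the ball for a fixed positive time. So the expected number of uses of (iv) in a bounded time interval is bounded, uniformly in the starting state. In particular there is no explosion.

If $d=1$, then (iv) does nothing, and the total reversal rate $\lambda$ satisfies

$$\lambda(x,v)-\lambda(x,-v)=-v(\log\pi)'(x).$$

So $\lambda$ is the usual bounce rate plus a term not depending on $v$. The process is therefore a Bouncy Particle sampler with a position-dependent refresh rate, and preserves $\mu$.

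Let $d\ge2$, and first omit (iv). The vector field $v\mapsto x/|x|-Cv$ has divergence $-(d-1)C$ on the sphere. Hence the flow preserves $e^{\varphi(|x|)}dx\,\Psi(dv)$, relative to which $\mu$ has density $e^{-U}$. In the forward equation for this density, the flow contributes $(v\cdot\nabla U)e^{-U}$ and refreshes contribute zero. Each type of bounce, with rate $f^+$ say, contributes $(f^--f^+)e^{-U}=-fe^{-U}$. These $f$ sum to $v\cdot\nabla U$, so the total is zero. Since the jumps are a bounded perturbation of the flow in $L^1$, $\mu$ is stationary.

For this stationary process, the times and states of outward crossings of $|x|=R$ have mean measure $\Sigma=dt\,\pi(x)\,dS(x)\,C^+\Psi(dv)$, where $dS$ is surface area. Thus $\Sigma=\alpha+\Sigma\Lambda$, where $\alpha$ is the law of the first crossing and $\Lambda$ is the kernel from one crossing to the next.

The redraw kernel $J$ of (iv) satisfies $\Sigma J=\Sigma$. So once (iv) is included, the mean measure $\sum_k\alpha(J\Lambda)^k$ of crossings is at most $\Sigma$, and the same bound holds after redrawing. Decomposing according to the last crossing gives $\mu P^t\le\mu$. Both are probability measures, so they are equal. ∎

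Let $\tau=\inf\{t:|X_t|<R\}$. Below, $k_1,k_2,k_3$ are finite constants.

**Lemma 8.** *(a) We have $\mathbf E_z\tau^b<\infty$ for every $z$. If the particle starts at level $\rho\ge R$, either with $C\le0$ or with velocity drawn from $\Psi$ or the outward cosine law, then $\mathbf E\tau^b\le k_1\rho^b$.*

*(b) We have $\limsup_{t\to\infty}G_R(t)/\bar\pi(t)\le K/2$.*

**Proof.** By (12), $p_0(M)/p_0(yM)\le y^{b_1}$ for $R/M\le y\le1$. For fixed $y$, this ratio tends to $y^{r+1}$ as $M\to\infty$. So dominated convergence and (8) give

$$L_R(M)\le k_2M,\qquad L_R(M)/M\to\ell.\tag{13}$$

(a) Cut the path before $\tau$ at the radial bounces. Let $M_j$ be the apex of the $j$th arch if that piece starts outwards, or its starting level if it starts inwards. Set $M_j=0$ if there is no $j$th piece.

By (13), the $j$th piece lasts at most $k_2M_j$. It crosses each level at most twice, so given $M_j$, it ends in a radial bounce with probability at most $e(R)$.

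By (1), an outward cosine draw at level $\rho$ gives an apex with

$$\mathbf P(M>y\rho)=p_0(y\rho)/p_0(\rho)\le y^{-b_1}\qquad(y\ge1).$$

Hence $\mathbf EM^b\le\rho^b\,b_1/(b_1-b)$. A draw from $\Psi$ gives a stochastically smaller $C$, and so obeys the same bound. Then (12) gives $\mathbf EM_{j+1}^b\le\frac12\mathbf EM_j^b$, and (a) follows from Minkowski's inequality.

(b) Let $\ell'>\ell$. By (13), for large $t$ we have $(L_R(M)-t)^+\le(\ell'M-t)^+$ for all $M$. So Lemma 4 gives

$$G_R^0(t)\;\le\;\frac{\gamma\ell'}2\int_{t/\ell'}^\infty p_0(\rho)\,d\rho\;\sim\;\frac\gamma2\,(\ell')^{r+1}\,\bar\pi(t).$$

Thus $G_R^0(t)\le(K/2+o(1))\bar\pi(t)$.

Now fix $\delta,\eta\in(0,1)$, and let $a=\eta t$. Applying (a) and Markov's inequality at the first time that $|X|\le a$,

$$G_R(t)\;\le\;G_a((1-\delta)t)+k_1(\delta t)^{-b}\,\mathbf E_\pi\big[\min(|X|,a)^b\big].$$

By Karamata's theorem, the last term is asymptotic to $k_1\frac b{b-r}\,\delta^{-b}\eta^{b-r}\,\bar\pi(t)$.

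Until it reaches level $a$, the process follows radial refraction, except with probability at most $e(a)\to0$. Also $G_a^0\le G_R^0$. Hence

$$G_a((1-\delta)t)\;\le\;(1+o(1))\,G_R^0((1-\delta)t)+e(a)\,\bar\pi(a).$$

Divide by $\bar\pi(t)$, and let $t\to\infty$, then $\eta\to0$, then $\delta\to0$. ∎

**Lemma 9.** *Condition (5) holds with $h=3$, $S=\{|x|\le\frac12\}$, $\nu$ uniform on $S$, and some $\epsilon<1$. Furthermore, $\sup_z\mathbf E_z\big[((hT-\tau)^+)^b\big]<\infty$.*

**Proof.** The minorisation is similar to [7, Lemma 2]. From $S$, the particle moves in straight lines up to time 3. Consider paths with no bounces and exactly three refreshes, at times $t_1<t_2<t_3$ with $t_1<\frac14$ and $t_3>\frac{11}4$, giving velocities $v_1,v_2,v_3$. Since the bounce rate is bounded, the joint density of these variables is bounded below.

The displacement during $[t_1,t_3]$ is $(t_3-t_1)(\xi v_1+(1-\xi)v_2)$, where $\xi=(t_2-t_1)/(t_3-t_1)$. For fixed $v_1$, the map $(\xi,v_2)\mapsto\xi v_1+(1-\xi)v_2$ is Lipschitz, from a $d$-dimensional domain *onto* the unit ball. So its image measure dominates a multiple of Lebesgue measure there. Hence, given $t_1,t_3,v_1,v_3$, the law of $X_3$ dominates a fixed multiple of Lebesgue measure on a ball of radius $5/2$ centred within distance 1 of the origin. This proves (5).

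Next, let $D=\{|x|\le R-1\}\cup\{|x|\le R,\ C\le0\}$. By (10) and (12), a particle starting in $D$ cannot leave the ball within unit time unless its velocity jumps.

From $D$, make an *attempt* lasting time $2R+4$, divided into short intervals of equal length. Call it successful if there are no bounces or reversals, there is exactly one refresh in each interval, and each refresh gives $C<-\frac34$. This has probability at least some $\epsilon_1>0$.

Between jumps, $|\dot C|\le1/|x|+\sup|\varphi'|$. So if the intervals are short enough, then after its first refresh a successful attempt has $C<-\frac12$ whenever $|X|\ge\frac12$. It therefore stays in $S$ during its last three time units, which include a multiple of $h$.

After a failed attempt, wait until the particle is in $D$ again. This wait has uniformly bounded $b$th moment, as we now check.

- If the particle is outside the ball, the wait is at most the length of an excursion begun during the attempt. The expected number of these excursions is bounded, and Lemma 8(a) applies to each of them.
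- If it is inside the ball but not in $D$, then refreshes send it into $D$ at rate $\frac12$. So the wait is at most an exponential time of mean 2, plus one excursion.

Thus each attempt, together with its wait, has conditional $b$th moment at most some $k_3$. By Minkowski's inequality, the time until the first success has $L^b$ norm at most $k_3^{1/b}\sum_{j\ge0}(1-\epsilon_1)^{j/b}$. Hence the time from $\tau$ until the skeleton visits $S$ has uniformly bounded $b$th moment, as does the time between successive visits.

Each visit leads to regeneration with probability $\epsilon$. If it does not, the next state has law at most $P^h(z,\cdot)/(1-\epsilon)$, so the time to the next visit still has bounded $b$th moment. The same summation then gives the result. ∎

**Proof of Theorem 6.** Lemmas 8 and 9 show that $\mathbf P_\nu(T>n)$ and $\mathbf P_z(T>n)$ are $O(n^{-b})$. They also show that for any $\delta\in(0,1)$,

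$$\mathbf P_\mu(T>n)\;\le\;G_R((1-\delta)nh)+O(n^{-b}).$$

Since $b>r$, this gives $\mathbf P_\mu(T>n)\le(K/2+o(1))\,\bar\pi(nh)$. In particular (7) holds, so $\theta=1/\mathbf E_\nu T$. Bounding the positive part of (6),

$$\|P^{nh}(z,\cdot)-\mu\|_{TV}\;\le\;2\,\mathbf P_\mu(T>n)+2\sum_{k=1}^n\big(\theta-\theta_z(k)\big)^+\,\mathbf P_\nu(T>n-k).\tag{14}$$

Let $\theta_k^0$ be the renewal sequence of $T$ under $\nu$, with $\theta_0^0=1$ and $\theta_k^0=0$ for $k<0$. It is aperiodic, since $\mathbf P_\nu(T=1)=\epsilon$. We use the scalar case of [9, Theorem 1.1]: for an aperiodic renewal sequence with $\mathbf P_\nu(T>n)=O(n^{-b})$ and $b>1$,

$$\theta_k^0\;=\;\theta+\theta^2\sum_{j>k}\mathbf P_\nu(T>j)+O(k^{-b'})\qquad\text{for every }b'<\min(b,2b-2).$$

Choose such a $b'$ with $b'>r$. The middle term is non-negative, so $(\theta-\theta_k^0)^+=O(k^{-b'})$. Since $\theta_z(k)=\mathbf E_z[\theta_{k-T}^0]$, splitting according to whether $T\le k/2$ gives $(\theta-\theta_z(k))^+=O(k^{-b'})$ too.

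In (14), the terms with $k\ge n/2$ then total $O(n^{-b'})$. The others total $O(n^{-b}\sum_{k\le n}k^{-b'})$, which is also $O(n^{-b'})$ because $b>\max(1,b')$. So the sum is $o(\bar\pi(n))$.

Since the distance to stationarity is non-increasing in $t$, it is at most $(K+o(1))\bar\pi(t)$, for every $z$. Hence the sampler is ergodic, and Theorem 3 gives the matching lower bound. ∎

## 7. Bounds for the Bouncy Particle Sampler.

We now return to the process of [15]. It moves in straight lines, reflects off the contours of $\pi$ at rate $(-v\cdot\nabla\log\pi)^+$, and refreshes from $\Psi$ at some rate $\lambda_0(x)$. We assume that $\lambda_0$ is bounded on compact subsets of $\mathbf R^d\setminus\{0\}$.

**Theorem 10.** *Let $d\ge2$, and let $\pi$ be positive and $C^1$, with $\pi(x)\propto(1+|x|^2)^{-(r+d)/2}$ for large $|x|$. Suppose the Bouncy Particle sampler is ergodic, and let $K_B(z)$ be the limit inferior in Theorem 3. Then for $\mu$-almost every $z$:*

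*(a) if $\lambda_0(x)=O(1/|x|)$ as $|x|\to\infty$, then $K_B(z)>K(d,r)$;*

*(b) for any $\lambda_0$ as above,*

$$K_B(z)\;\ge\;\frac2{3(r+1)}\left(\frac{r+d}{\gamma\,r(r+1)}\right)^r.$$

**Proof.** (a) We repeat the proof of Theorem 3, keeping the term $\Xi$. Consider a straight path through a point where $|x|=\frac12$ and $C=c_*(\frac12)$. Near that point, $C$ and $|x|$ are strictly increasing, while $c_*$ is decreasing. So $C/c_*(|x|)-1$ changes sign along the path.

By continuity and scaling, there are $\delta_0\in(0,\frac18)$, $\delta_1>0$, and a non-empty open set of values of $(|x|/m,C)$ with $\frac14<|x|/m<\frac34$, from which straight motion for time $\delta_0m$ gives $\min\{A,B\}\ge\delta_1m$. For small $\kappa$, these choices do not depend on $\kappa$.

That set has $\mu$-measure of order $\bar\pi(m)$. The jump rate nearby is $O(1/m)$, so the probability of no jump during time $\delta_0m$ is bounded below. Taking $\delta=\delta_0m$ therefore gives $\Xi\ge\delta_2\,\bar\pi(m)$ for large $m$, with $\delta_2>0$ independent of $\kappa$. This replaces $\gamma\ell/2$ in (9) by $\gamma\ell/2+\delta_2$, which proves (a).

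(b) We use an energy estimate in the style of [10]. For large $m$, let $F(\rho)=(1-(m/\rho)^r)^+$, regarded as a function of $\rho=|x|$. Let $\beta(\rho)=(r+d)\rho/(1+\rho^2)$. We claim that

$$G_{m/2}(t)\;\ge\;\mathbf E_\pi[F^2]-tN^2,\qquad\text{where }N^2=\gamma\,\mathbf E_\pi\big[(F')^2/\beta\big].\tag{15}$$

Since the speed is finite, $G_{m/2}(t)$ is the limit of the same quantity with refresh rate $\min(\lambda_0,n)$. So we may assume that $\lambda_0$ is bounded.

Kill the process at rate $k$ while $|x|<m$, and let $\tilde P^t$ and $\mathcal A$ be the resulting semigroup and generator on $L^2(\mu)$. Then $\mathcal A$ is a bounded perturbation of the skew-adjoint operator $v\cdot\nabla_x+\frac12v\cdot\nabla\log\pi$. Write $\mathcal R$ for reflection of the velocity. Dropping the contributions of refreshes and killing gives

$$-\langle g,\mathcal Ag\rangle\;\ge\;\mathcal E(g):=\tfrac14\,\mathbf E_\mu\big[\,|v\cdot\nabla\log\pi|\,(g-\mathcal Rg)^2\big].$$

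Since $F$ does not depend on $v$ and vanishes where there is killing, $\mathcal A^*F=-F'C$. On the support of $F$, reflection sends $C$ to $-C$, and $|v\cdot\nabla\log\pi|=\beta|C|$. So by Cauchy–Schwarz,

$$|\langle F'C,g\rangle|\;=\;\tfrac12\big|\mathbf E_\mu[F'C\,(g-\mathcal Rg)]\big|\;\le\;N\,\mathcal E(g)^{1/2}.$$

Now let $\Delta=\langle F,F-\tilde P^tF\rangle$. Then

$$\int_0^t\mathcal E(\tilde P^uF)\,du\;\le\;\tfrac12\big(\|F\|^2-\|\tilde P^tF\|^2\big)\;\le\;\Delta.$$

Hence

$$\Delta\;=\;\int_0^t\langle F'C,\tilde P^uF\rangle\,du\;\le\;N\sqrt{t\Delta},$$

so $\Delta\le tN^2$. Since $0\le F\le1$, the limit of $\langle F,\tilde P^tF\rangle$ as $k\to\infty$ is at most $G_{m/2}(t)$. This proves (15).

As $m\to\infty$, we compute that

$$\mathbf E_\pi[F^2]\sim\frac{\bar\pi(m)}3,\qquad N^2\sim\frac{\gamma\,r^3\,\bar\pi(m)}{(3r+1)(r+d)\,m}\;\le\;\frac{\gamma\,r^2\,\bar\pi(m)}{3(r+d)\,m}.$$

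Choosing $m=\gamma r(r+1)t/(r+d)$ gives

$$G_{m/2}(t)\;\ge\;(1-o(1))\,\frac{\bar\pi(m)}{3(r+1)}.$$

Since $\bar\pi(m)\sim(t/m)^r\,\bar\pi(t)$, part (b) follows from Lemma 2. ∎

**Remark.** Here $\bar\pi(t)$ is asymptotic to a multiple of $t^{-r}$. So as the required error tends to zero, the time needed to reach it is proportional to the $(1/r)$th power of the constant. For fixed $r$, the bound in (b) is of order $d^{3r/2}$, while $K$ is of order $d^{r/2}$. Thus, in the limit of small error, the Bouncy Particle sampler takes longer than the refracting sampler by a factor at least of order $d$, however it is refreshed. This is consistent with the diffusive radial behaviour found for Gaussian targets in [2].

## 8. An Integral Computation.

It remains to evaluate the two integrals used in the proof of Theorem 3.

**Lemma 11.** *The identities (8) hold for all $d\ge1$ and $r>0$.*

**Proof.** If $d=1$, then $\gamma=1$, $\ell=2$ and $H(1)=0$, so both are immediate. Let $d\ge2$. Substituting $y=\xi^q$,

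$$2\int_0^1\frac{dy}{c_*(y)}\;=\;2q\int_0^1\xi^{q-1}(1-\xi)^{-1/2}\,d\xi\;=\;\frac{2\,\Gamma(q+1)\,\Gamma(\frac12)}{\Gamma(q+\frac12)}\;=\;\ell.$$

Next, let $\phi(y)=\mathbf P_\Psi(|C|>c_*(y))$, so that $\phi(0)=0$ and $\phi(1)=1$. Since $(1-c_*(y)^2)^{(d-1)/2}=y^{r+1}$, it follows from (1) that

$$\mathbf E_\Psi\big[\,|C|;\ |C|>c_*(y)\big]=\gamma y^{r+1}.$$

Hence

$$H(c_*(y))=\frac{\gamma y^{r+1}}{c_*(y)}-\phi(y),\qquad\phi'(y)=\frac{\gamma(r+1)y^r}{c_*(y)}.$$

In particular $\phi(y)=O(y^{r+1})$, so integration by parts gives

$$\int_0^1\phi(y)\,ry^{-r-1}\,dy\;=\;-1+\frac{(r+1)\gamma\ell}2.$$

Therefore

$$\int_0^1H(c_*(y))\,ry^{-r-1}\,dy\;=\;\frac{r\gamma\ell}2+1-\frac{(r+1)\gamma\ell}2\;=\;1-\frac{\gamma\ell}2.\qquad∎$$
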